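# Symbolic Abstractions from One Trajectory: Nearly Optimal Experiments for Unknown Contracting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an unknown nonlinear network must be observed to obtain a complete symbolic abstraction on its attractor, when its subsystems can be neither isolated nor reset. We assume finite input sets, state measurements, a known graph of bounded in-degree, and a known incremental stability bound with rate $\lambda<1$. We introduce the *excitation number* $\mathcal N_f$, a fractional covering number of the network. For any fixed $L$, a deterministic online experiment returns a compositional $\epsilon$-bisimilar abstraction after $\mathcal N_f(c\epsilon)^{1+1/L}$ steps, up to logarithmic factors. Conversely, on every network that contracts in the infinity norm strictly faster than assumed, every correct method needs on the order of $\mathcal N_f(C\epsilon)$ steps. We also determine the worst case. For $M$ subsystems of dimension $n$, with in- and out-degree at most $\Delta$ and sufficiently many input values, the optimal length is $\epsilon^{-n\Delta}\min\{M,\epsilon^{-2\ln\Delta/\ln(1/\lambda)}\}$, up to powers of $\ln(1/\epsilon)$. With such input sets, a family of regular undirected graphs has exponent $n\Delta$ if and only if it has subexponential growth.

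## 1. Introduction

Buildings, power grids and process plants consist of many interacting subsystems whose equations are rarely known. Formal controller synthesis for such a network usually starts from a symbolic abstraction, a finite model whose trajectories follow those of the plant. *Complete* abstractions are approximately bisimilar to the plant, so controllers can be transferred in both directions [Tab09]. When a model is available, they can be built from incremental stability [GPT10], and subsystem by subsystem under a small-gain condition [SZ19].

Lavaei [Lav23] proposed a data-driven version of this divide-and-conquer construction. Samari, Nejati and Lavaei [SNL24] gave a variant with deterministic guarantees that does not need the topology. Both sample each subsystem at states and neighbor values prescribed by the experimenter. As the survey [SAG+26] observes, this kind of access mainly suits simulators.

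In an operating network only the control inputs can be set, and two difficulties arise. A subsystem and its neighbors must be steered to an unexplored configuration through dynamics that are still being learned. Moreover, experiments on different subsystems compete for the same upstream inputs. It is therefore unclear whether the *experiment* can be divided, even when the abstraction can.

This work answers that question for networks with finite input sets, a known graph of in-degree at most $\Delta$, and a known incremental stability bound. Its contributions are as follows.

1. **An experiment that adapts to the network** (Theorems 5.2 and 6.1). For every fixed integer $L\ge1$, one trajectory of length at most
$$C\,\mathcal N_f(c\epsilon)^{1+1/L}\ln^2(1/\epsilon)\ln(M/\epsilon)$$
yields a compositional abstraction that is complete on the attractor with precision $\epsilon$. The guarantee is deterministic and tolerates measurement errors of size $c\epsilon$. It needs no resets, basis functions, controllability or persistency of excitation.

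2. **A nearly matching bound for each network** (Theorem 7.2). Suppose the network contracts in the infinity norm strictly faster than assumed and starts on its attractor. Then every method with confidence $1-\beta$ needs $(1-2\beta)\mathcal N_f(C\epsilon)$ steps on average, where $C$ depends on the margin. This includes methods tailored to that network.

3. **The price of not isolating subsystems** (Theorems 7.5 and 7.6). Isolated subsystems can be sampled in parallel in time of order $\epsilon^{-n\Delta}$. If the out-degree is also at most $\Delta$ and the input sets are large enough, the worst-case slowdown for a connected network is
$$\min\{M,\epsilon^{-2\ln\Delta/\ln(1/\lambda)}\},$$
up to logarithmic factors. On regular undirected graphs, it is subpolynomial exactly under subexponential growth.

We count time steps, each of which measures all subsystems. We do not bound the computation between steps. Unlike [Lav23], which checks a small-gain condition from samples, we take the stability bound as prior knowledge.

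Earlier data-driven abstractions that rely on structure of the plant use Gaussian process models [HSK+22], polynomial dynamics with a rank condition [SZL24], or monotonicity [SMM+26]. Online experiment design for linear systems is studied in [vW22]. We know of no earlier result that determines the experiment length for nonparametric networks. The closest results in spirit are the instance-dependent coverage bounds for tabular episodic Markov decision processes [TAK22, ATK23], and $\mathcal N_f$ is a metric, factored analogue of their complexity measure. Those works use resets and enumerate the global states, which are exponentially many here.

We also borrow several classical ideas: the explore-or-predict argument [KK99, KKL03], Lipschitz set membership models [MN04], the comparison of greedy and fractional covers [Lov75], and the use of recent inputs in place of the state [LGG13]. Two steps are new. The first is a potential argument across several resolutions, needed because the error of a fitted model can exceed the resolution of its data. The second is a contracting network in which the experiments on many subsystems exclude one another.

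## 2. Discrete-Time Nonlinear Control Networks

### 2.1. Notation

We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the infinity norm, and $\mathbf 1$ for the all-ones vector. A maximum over the empty set is zero. A *word* $w$ is a finite input sequence, of length $|w|$. Throughout, $0<\epsilon\le1/10$ and $\ell=\ln(1/\epsilon)$.

From here on, the positive constants $c,C,\epsilon_0$ depend only on the parameters $n,m,\Delta,\kappa,\lambda,L$ introduced below. They do not depend on $M$, $\epsilon$, the graph or the dynamics.

### 2.2. Interconnected Networks

**Definition 2.1.** Let $\Delta\ge2$. A *graph* $G$ is a family of sets $N_i\subseteq[M]$, $i\in[M]$, with $|N_i|\le\Delta$. A *network* on $G$ is a system
$$x_i(s+1)=f_i\big(x_{N_i}(s),u_i(s)\big),\qquad i\in[M],$$
where $x_i\in X_i=[0,1]^n$, $u_i\in U_i$, $|U_i|=m$, and $f_i$ takes values in $X_i$.

A subsystem that depends on its own state has $i\in N_i$, and this counts towards $\Delta$. Put $X=\prod_iX_i$, $U=\prod_iU_i$ and $f=[f_1;\dots;f_M]$. We regard $f_i$ as a function of the pair $z=(x,u)\in X\times U$. The state reached from $x$ under $w$ is $\phi_f(x,w)$.

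Define $B(i,0)=\{i\}$ and $B(i,r+1)=B(i,r)\cup\bigcup_{j\in B(i,r)}N_j$. Then $|B(i,r)|\le2\Delta^r$.

**Assumption 1.** The graph $G$ and numbers $\kappa\ge1$, $\lambda\in(0,1)$ are known. The unknown $f$ belongs to the class $\mathcal F=\mathcal F(G,\kappa,\lambda)$ of networks on $G$ with
$$\|\phi_f(x,w)-\phi_f(x',w)\|\le\kappa\lambda^{|w|}\|x-x'\|\quad\text{for all }x,x',w.\tag{2.1}$$

**Remark 2.2.** Suppose that $\|f_i(x,u)-f_i(x',u)\|\le\max_j\gamma_{ij}\|x_j-x_j'\|$, and that positive weights satisfy the max-type small-gain condition $\gamma_{ij}s_j\le\lambda s_i$. Then $f$ contracts in the norm $\max_i\|x_i\|/s_i$, so (2.1) holds with $\kappa=\max_is_i/\min_is_i$. The class $\mathcal F(G,1,\lambda)$ consists of the networks whose maps $f_i$ are $\lambda$-Lipschitz in the state.

Call a set *invariant* if $f$ maps it into itself under every input. By (2.1), each constant input has a unique equilibrium, to which all trajectories under that input converge. Fix one such equilibrium $x^\circ$. The *attractor* $\Omega_f$ is the closure of the set of states reachable from $x^\circ$. It is invariant and lies in every nonempty closed invariant set. Every state $\phi_f(x,w)$ is within $\kappa\lambda^{|w|}$ of it.

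The following lemma localizes the effect of one-step errors.

**Lemma 2.3.** Let $x(\cdot)$ be a trajectory of $g\in\mathcal F$ under $u(\cdot)$. Let $y(\cdot)$ be any sequence in $X$, with residuals $e_j(s)=\|y_j(s+1)-g_j(y(s),u(s))\|$. For $0\le r\le t$,
$$\|x_i(t)-y_i(t)\|\le\kappa\lambda^r\|x(t-r)-y(t-r)\|+\frac{\kappa}{1-\lambda}\max_{j\in B(i,r),\ t-r\le s<t}e_j(s).$$

*Proof.* The $i$-th block of $\phi_g(\cdot,w)$ depends only on the blocks in $B(i,|w|)$. Since $X$ is a product, (2.1) holds for this block with the norm on the right restricted to $B(i,|w|)$.

Let $\xi_s$ be the $i$-th block of $\phi_g(y(s),u(s)\cdots u(t-1))$. Then $\xi_t=y_i(t)$, and $\|\xi_{t-r}-x_i(t)\|$ is at most the first term of the bound. For $t-r\le s<t$,
$$\|\xi_{s+1}-\xi_s\|\le\kappa\lambda^{t-s-1}\max_{j\in B(i,r)}e_j(s).$$
Summing over $s$ proves the claim. ∎

### 2.3. Symbolic Abstractions

As in [Lav23, SNL24], the network and its abstraction receive the same inputs.

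**Definition 2.4.** A *symbolic abstraction* consists of a finite nonempty set $\hat X\subset X$ and a map $\hat f:\hat X\times U\to\hat X$. It is *$\epsilon$-complete* for $f$ if there is a relation $\mathscr R\subseteq X\times\hat X$ such that:

1. $(x,\hat x)\in\mathscr R$ implies $\|x-\hat x\|\le\epsilon$;
2. $(x,\hat x)\in\mathscr R$ implies $(f(x,u),\hat f(\hat x,u))\in\mathscr R$ for all $u\in U$;
3. every $\hat x\in\hat X$ and every $x\in\Omega_f$ occurs in some pair of $\mathscr R$.

The restriction to $\Omega_f$ reflects the available data, since a trajectory that starts in $\Omega_f$ never leaves it.

## 3. Experiments and the Excitation Number

In this section we specify the competing methods and the quantity that governs their cost.

**Definition 3.1.** A *procedure* observes one trajectory, whose initial state it does not choose. It selects each input from the observations so far, possibly at random. After $T$ steps it stops and returns a symbolic abstraction.

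It is *$(\epsilon,\beta)$-correct* if, for every $f\in\mathcal F$ and every initial state, with exact measurements, it stops and returns an $\epsilon$-complete abstraction with probability at least $1-\beta$. We always take $\beta<1/2$.

Subsystem $i$ distinguishes pairs $z=(x,u)$ and $z'=(x',u')$ through the pseudometric
$$d_i(z,z')=\begin{cases}\|x_{N_i}-x'_{N_i}\|,&u_i=u_i',\\ 1,&u_i\ne u_i'.\end{cases}$$
For every $g\in\mathcal F$, the map $g_i$ is $\kappa$-Lipschitz with respect to $d_i$.

**Definition 3.2.** For $\rho>0$, the *excitation number* $\mathcal N_f(\rho)$ is the infimum of the total masses of the Borel measures $\pi$ on $\Omega_f\times U$ that satisfy
$$\pi\{z':d_i(z,z')\le\rho\}\ge1\qquad\text{for all }i\in[M],\ z\in\Omega_f\times U.\tag{3.1}$$

This number is at least one, and it is finite by compactness. Its reciprocal plays the role of the ball-probability bound $\varkappa$ in [Lav23]. The difference is that a single distribution, carried by the attractor, must serve all subsystems at once. The experiment below does not know $\mathcal N_f$ or $\Omega_f$.

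## 4. Data-Driven Experiment Design

Fix an integer $L\ge1$ and set
$$A=\frac{4\kappa^2}{1-\lambda},\qquad\theta=\frac1{4(A+2)},\qquad\sigma=\frac{\epsilon}{2A},\qquad\zeta=\frac{\theta^{2L+2}\sigma}{8\kappa}.$$
Let $H$ and $r$ be the least positive integers with
$$\kappa\lambda^H\le\zeta,\qquad3\kappa A\lambda^r\le\theta^{2L+2},$$
and put $R=H+r+1$. Thus $\zeta=c\epsilon$, $r\le C$, and $R\le\ell/\ln(1/\lambda)+C$.

Color the subsystems with $0,\dots,\chi-1$ so that distinct subsystems of the same color have disjoint sets $B(\cdot,R)$. The choice $\chi=M$ is always possible.

**Data and models.** Measured states lie in $X$ and may have arbitrary errors of norm at most $\zeta$. The data are the measured transitions $(\tilde z,\tilde x^+)$ collected so far. The *gap* of subsystem $i$ at $z$ is
$$\Lambda_i(z)=\min_{\tilde z}d_i(z,\tilde z).$$
It is $1$-Lipschitz in $d_i$ and never increases as data arrive.

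A model $g\in\mathcal F$ is *consistent* if $\|g(\tilde z)-\tilde x^+\|\le2\kappa\zeta$ on all data. The true $f$ is consistent. Comparing $f$ and a consistent $g$ at a nearest data point gives $\|f_i(z)-g_i(z)\|\le2\kappa\Lambda_i(z)+4\kappa\zeta$. Hence
$$\Lambda_i(z)\le\delta\ \text{ and }\ 2\zeta\le\delta\quad\Longrightarrow\quad\|f_i(z)-g_i(z)\|\le4\kappa\delta.\tag{4.1}$$

**Remark 4.1.** For $\kappa=1$, a consistent model is given coordinatewise by
$$g_i(x,u)=\min\Big\{1,\ \min_{\tilde u_i=u_i}\big(\tilde x_i^++2\zeta+\lambda\|x_{N_i}-\tilde x_{N_i}\|\big)\Big\},$$
where an empty inner minimum is $+\infty$. Indeed, $g_i$ is $\lambda$-Lipschitz, $g_i\ge f_i$, and $g_i(\tilde z)\le\tilde x_i^++2\zeta$.

**Trials and scores.** The experiment runs in phases, each with a resolution $\delta\ge\sigma$. For $0\le k\le2L+2$, put
$$\delta_k=\theta^k\delta,\qquad B_k(i)=B(i,k(r+1)).$$
Then
$$\kappa\zeta\le\delta_k/8,\qquad|B_k(i)|\le b:=2\Delta^{(2L+2)(r+1)}.\tag{4.2}$$

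A *trial* is a word $w$ of length $H+1$. Its *true run* is the sequence of pairs $z(0),\dots,z(H)$ that $f$ would generate from the current state. Its *predicted run* $\hat z(0),\dots,\hat z(H)$ is generated by the current model $g$ from the current measurement. Using the gaps before the trial is applied, define
$$S_k(i,w)=\max_{j\in B_k(i),\,s\le H}\Lambda_j(z(s)),\qquad\hat S_k(i,w)=\max_{j\in B_k(i),\,s\le H}\Lambda_j(\hat z(s)).$$
Only the predicted scores $\hat S_k$ are available when a trial is chosen.

**Algorithm 1.** Apply any $H$ inputs. Choose a consistent model now, and again after every trial. With $p=\lceil\log_2(1/\sigma)\rceil$, run the phases $\delta=2^{p-1}\sigma,\dots,2\sigma,\sigma$ in this order. Each phase starts with $I=[M]$ and repeats the following round for $t=1,2,\dots$

1. *Pruning.* Remove from $I$ each $i$ such that $\hat S_1(i,w)\le\delta_1$ for all trials $w$. If $I$ is empty, end the phase.
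2. *Scheduled trial.* For each $i\in I$ of color $t\bmod\chi$, choose $w^i$ with $\hat S_1(i,w^i)>\delta_1$. Apply one trial that agrees with each $w^i$ on the inputs of $B(i,R)$.
3. *Greedy trials.* For $l=1,\dots,L$, apply a trial $w$ that maximizes the number of $i\in I$ with $\hat S_{2l+1}(i,w)>\delta_{2l+1}$.

## 5. Data-Driven Guarantee for the Experiment

Let $Y=\{\phi_f(x,w):x\in X,\ |w|=H\}$. This set is compact and invariant, so it contains $\Omega_f$. Each of its points is within $\zeta$ of $\Omega_f$. The state lies in $Y$ from time $H$ onward.

Call the data *$\delta$-informative* if $\Lambda_i(z)\le\delta$ for all $i\in[M]$ and $z\in Y\times U$. We first show that a large gap in either run forces a nearby gap, at a finer resolution, in the other.

**Lemma 5.1.** In a phase of resolution $\delta$, suppose the data are $2\delta$-informative. For every $i$, every trial $w$ and $0\le k\le2L+1$,
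$$S_k(i,w)>\delta_k/4\ \Longrightarrow\ \hat S_{k+1}(i,w)>\delta_{k+1},$$
$$\hat S_k(i,w)>\delta_k/4\ \Longrightarrow\ S_{k+1}(i,w)>\delta_{k+1}.$$

*Proof.* The true run stays in $Y\times U$, so by (4.1) its residuals with respect to $g$ are at most $8\kappa\delta$. By Lemma 2.3, the states of the two runs always differ by at most
$$\kappa\zeta+2A\delta\le3A\delta.\tag{5.1}$$

Suppose one of the runs has all its gaps on $B_{k+1}(i)$ at most $\delta_{k+1}$. By (4.1), its residuals there, with respect to the map generating the other run, are at most $4\kappa\delta_{k+1}$.

Take $j\in B_k(i)$ and $j'\in N_j$, so that $B(j',r)\subseteq B_{k+1}(i)$. At a time $s\ge r$, Lemma 2.3 and (5.1) bound the difference between the $j'$-th blocks of the two runs by
$$3\kappa A\lambda^r\delta+A\delta_{k+1}\le(A+1)\delta_{k+1}.$$
At a time $s<r$, the same lemma applied back to time zero gives $\kappa\zeta+A\delta_{k+1}\le(A+1)\delta_{k+1}$.

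The gap of subsystem $j$ along the other run is therefore at most $(A+2)\delta_{k+1}=\delta_k/4$. This proves the contrapositive of both implications. ∎

We can now bound the length of the experiment.

**Theorem 5.2.** Let Assumption 1 hold, with measurement errors at most $\zeta=c\epsilon$. From every initial state, Algorithm 1 stops with $\sigma$-informative data after
$$T\le C\ell^2\min\Big\{\mathcal N_f(\zeta)^{1+1/L}\ln(M/\epsilon),\ \chi\,\epsilon^{-n\Delta}\Big\}\tag{5.2}$$
steps.

*Proof.* **Step 1: informativity.** Let $z=(x,u)\in Y\times U$, with $x=\phi_f(x',w')$ and $|w'|=H$. By (2.1), whatever the current state, the true run of the trial $w'u$ satisfies
$$d_j(z(H),z)\le\zeta\quad\text{for all }j.\tag{5.3}$$

The first phase has $2\delta\ge1$, so it starts with $2\delta$-informative data. Consider any phase that starts in this way. When $i$ is pruned, Lemma 5.1 gives $S_0(i,w)\le\delta/4$ for all trials. By (5.3), $\Lambda_i\le\delta/4+\zeta\le\delta$ on $Y\times U$. So if the phase ends, it ends with $\delta$-informative data, as the next phase requires. It remains to bound the number of rounds in one phase.

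**Step 2: potentials.** Write $\mathcal N=\mathcal N_f(\zeta)$. Let $E_j$ be a maximal subset of $\Omega_f\times U$ whose points have pairwise $d_j$-distance greater than $2\zeta$, and put $Q=\max_j|E_j|$. The $d_j$-balls of radius $\zeta$ about the points of $E_j$ are disjoint. Hence (3.1) gives the first of the bounds
$$Q\le\mathcal N,\qquad Q\le m\zeta^{-n\Delta},\tag{5.4}$$
and a grid gives the second. Every point of $Y\times U$ is within $3\zeta$ of $E_j$ in $d_j$.

Define
$$\Phi_k=\#\{(i,j,e):\ i\in I,\ j\in B_k(i),\ e\in E_j,\ \Lambda_j(e)>\delta_k/2\}.$$
These numbers never increase during the phase. They are nondecreasing in $k$, and $\Phi_k\le bQ|I|$. We use the following fact.

> (∗) If $i\in I$ and $S_k(i,w)>\delta_k$, then some triple with first entry $i$ is counted in $\Phi_k$, and is no longer counted if $w$ is applied.

Indeed, some pair $z(s)$ has $\Lambda_j(z(s))>\delta_k$ with $j\in B_k(i)$. Choose $e\in E_j$ within $3\zeta$ of it. Before the trial, $\Lambda_j(e)>\delta_k-3\zeta\ge\delta_k/2$. Afterwards the measurement of $z(s)$ is in the data, so $\Lambda_j(e)\le4\zeta\le\delta_k/2$.

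Just after pruning, each $i\in I$ has a trial with $\hat S_1>\delta_1$, and hence with $S_2>\delta_2$. By (∗), at that moment
$$\Phi_2\ge|I|.\tag{5.5}$$

**Step 3: progress of a greedy trial.** We claim that the $l$-th greedy trial decreases $\Phi_{2l+2}$ by at least $\Phi_{2l}/(b\mathcal N)$, where $\Phi_{2l}$ is evaluated just before the trial.

For $z\in\Omega_f\times U$, let $\psi(z)$ be the number of triples $(i,j,e)$ counted in $\Phi_{2l}$ with $d_j(e,z)\le\zeta$. Every $\pi$ satisfying (3.1) has $\int\psi\,d\pi\ge\Phi_{2l}$. A maximizer $z$ of $\psi$ therefore has $\psi(z)\ge\Phi_{2l}/\mathcal N$. Each $(i,j)$ occurs in at most one of its triples, so these triples involve at least $\Phi_{2l}/(b\mathcal N)$ distinct indices $i$.

Let $w$ be the trial given by (5.3) for this $z$. Each of those indices satisfies
$$S_{2l}(i,w)>\delta_{2l}/2-2\zeta\ge\delta_{2l}/4,$$
so $\hat S_{2l+1}(i,w)>\delta_{2l+1}$ by Lemma 5.1. The greedy trial achieves this last inequality for at least as many indices. For each of them it has $S_{2l+2}>\delta_{2l+2}$, again by Lemma 5.1. Now (∗) proves the claim.

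**Step 4: combining the resolutions.** Let $\Phi_k^t$ be the value just after the pruning in round $t$. Suppose $I$ is nonempty after the pruning in round $t+1$. By (5.4) and (5.5),
$$\prod_{l=1}^L\frac{\Phi^{t+1}_{2l+2}}{\Phi^{t+1}_{2l}}=\frac{\Phi^{t+1}_{2L+2}}{\Phi^{t+1}_2}\le b\mathcal N.$$
Hence some $l$ has $\Phi_{2l}^{t+1}\ge(b\mathcal N)^{-1/L}\Phi_{2l+2}^{t+1}$. For this $l$, Step 3 and monotonicity in time give
$$\Phi^t_{2l+2}\ge\Phi^{t+1}_{2l+2}+\frac{\Phi^{t+1}_{2l}}{b\mathcal N}\ge\Big(1+(b\mathcal N)^{-1-1/L}\Big)\Phi^{t+1}_{2l+2}.$$

So the product $\prod_{l=1}^L\Phi^t_{2l+2}$ shrinks by at least this factor from round $t$ to round $t+1$. While $I$ is nonempty, the product lies between $1$ and $(bQM)^L$. The number of rounds containing trials is therefore at most
$$1+2L(b\mathcal N)^{1+1/L}\ln(bQM).\tag{5.6}$$

**Step 5: scheduled trials.** The score $\hat S_1(i,w)$ depends on $w$ only through the inputs of $B(i,R)$. So the scheduled trial has $\hat S_1>\delta_1$, and hence $S_2>\delta_2$, for every $i\in I$ of the current color. By (∗), it removes one of the at most $bQ$ triples of $i$ from $\Phi_2$. An index without such triples cannot survive pruning, by the argument for (5.5). Hence at most $\chi bQ$ rounds contain trials.

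There are $p\le C\ell$ phases, and a round lasts $(L+1)(H+1)\le C\ell$ steps. Together with (5.4) and (5.6), this gives (5.2). ∎

## 6. Compositional Construction of Symbolic Abstractions

Let $g$ be the last model chosen by Algorithm 1. Let $\mathcal P$ map $[0,1]^n$ to a finite grid $\Gamma\subset[0,1]^n$, with error at most $\sigma$. The symbolic subsystems are
$$\hat f_i(\hat x_{N_i},u_i)=\mathcal P\big(g_i(\hat x_{N_i},u_i)\big).$$
Interconnect them on $G$ to obtain $\hat f$, and put $\hat X=\{\phi_{\hat f}(\hat x,w):\hat x\in\Gamma^M,\ |w|=H\}$. This set is invariant under $\hat f$.

**Theorem 6.1.** Under the assumptions of Theorem 5.2, for all $x\in X$, $\hat x\in\Gamma^M$ and $|w|\ge H$,
$$\|\phi_f(x,w)-\phi_{\hat f}(\hat x,w)\|\le\epsilon.\tag{6.1}$$
Moreover, $(\hat X,\hat f)$ is $\epsilon$-complete for $f$. Thus Algorithm 1, followed by this construction, is an $(\epsilon,0)$-correct procedure whose length satisfies (5.2).

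*Proof.* The trajectory of $f$ from $x^\circ$ stays in $Y$, so its residuals with respect to $g$ are at most $4\kappa\sigma$. Trajectories of $\hat f$ have residuals at most $\sigma$ with respect to $g$. By (2.1) and Lemma 2.3,
$$\begin{aligned}\|\phi_f(x,w)-\phi_f(x^\circ,w)\|&\le\zeta,\\ \|\phi_f(x^\circ,w)-\phi_g(x^\circ,w)\|&\le A\sigma,\\ \|\phi_g(x^\circ,w)-\phi_{\hat f}(\hat x,w)\|&\le\zeta+\frac{\kappa\sigma}{1-\lambda}.\end{aligned}$$
The sum is at most $2A\sigma=\epsilon$, which proves (6.1).

Let $\mathscr R$ consist of all pairs of states compared in (6.1). Appending an input to $w$ shows that $\mathscr R$ is preserved by the dynamics. Every point of $\hat X$, and every point of $Y\supseteq\Omega_f$, occurs in such a pair. ∎

**Remark 6.2.** The relation is easy to enter in practice. From arbitrary initial states, the network and the abstraction are related after any $H$ common inputs.

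## 7. Optimality of the Experiment

### 7.1. A Lower Bound for Each Network

The next lemma shows that a correct procedure must come close to every local configuration at which the dynamics could hide a perturbation.

**Lemma 7.1.** Let $f\in\mathcal F(G,1,\lambda)$, and let $f_i$ be $\lambda_0$-Lipschitz in the state, with $\lambda_0<\lambda$. Put $\rho=5\epsilon/(\lambda-\lambda_0)$ and fix $z^*\in\Omega_f\times U$. From any initial state, an $(\epsilon,\beta)$-correct procedure run on $f$ has, with probability at least $1-2\beta$, a time $s<T$ with $d_i((x(s),u(s)),z^*)\le\rho$.

*Proof.* Define $f'$ by adding
$$\pm(\lambda-\lambda_0)\max\{0,\rho-d_i(z,z^*)\}$$
to the first coordinate of $f_i$ and clipping to $[0,1]$. Since $5\epsilon\le1/2$, the sign can be chosen so that no clipping occurs at $z^*$. Then $f'\in\mathcal F(G,1,\lambda)\subseteq\mathcal F$ and $\|f(z^*)-f'(z^*)\|=5\epsilon$.

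Suppose one abstraction were $\epsilon$-complete for both networks. Take an abstract state, and states $x$ and $x'$ related to it for $f$ and $f'$. Then $\|\phi_f(x,w)-\phi_{f'}(x',w)\|\le2\epsilon$ for all $w$. With $y=\phi_f(x,w)$ and $y'=\phi_{f'}(x',w)$, every input $u$ gives
$$\|f(y,u)-f'(y,u)\|\le\|f(y,u)-f'(y',u)\|+\lambda\|y'-y\|\le4\epsilon.$$
The closure of the set of these $y$ is invariant under $f$, so it contains $\Omega_f$. This contradicts the difference of $5\epsilon$ at $z^*$.

Now run the procedure on $f$ and on $f'$ with the same initial state and the same random choices. If the run on $f$ misses the $d_i$-ball of radius $\rho$ about $z^*$, the two runs coincide, so at least one of them fails. This event has probability at most $2\beta$. ∎

**Theorem 7.2.** Let every $f_i$ be $\lambda_0$-Lipschitz in the state, with $\lambda_0<\lambda$. Every $(\epsilon,\beta)$-correct procedure, run on $f$ from a point of $\Omega_f$, satisfies
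$$\mathbb E[T]\ge(1-2\beta)\,\mathcal N_f\Big(\frac{5\epsilon}{\lambda-\lambda_0}\Big).$$

*Proof.* Let $\pi(E)$ be the expected number of times $s<T$ with $(x(s),u(s))\in E$. This measure is carried by $\Omega_f\times U$ and has mass $\mathbb E[T]$. By Lemma 7.1, $\pi/(1-2\beta)$ satisfies (3.1) with $\rho=5\epsilon/(\lambda-\lambda_0)$. ∎

For these networks, the bounds of Theorems 5.2 and 7.2 differ only by the power $1+1/L$, constant and logarithmic factors, and a constant rescaling of the precision.

### 7.2. Dependence on Network Size and Topology

In this subsection the out-degree is also at most $\Delta$, meaning that each index belongs to at most $\Delta$ sets $N_i$. We assume
$$m\ge q^n,\qquad q:=\max\{\Delta,\lceil2/\lambda\rceil\}.\tag{7.1}$$
Let $T^*(G,\epsilon)$ be the infimum, over $(\epsilon,1/4)$-correct procedures, of the supremum of $\mathbb E[T]$ over $f\in\mathcal F(G,\kappa,\lambda)$ and initial states.

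The following structure forces subsystems to be explored a few at a time.

**Definition 7.3.** A *lock* of depth $h\ge1$ in $G$ consists of disjoint sets $V_0,\dots,V_h\subseteq[M]$ and nonempty parent sets $\mathrm{pa}(j)\subseteq N_j\cap V_{s-1}$, for $j\in V_s$ and $s\ge1$. Paths and ancestors refer to the arcs $l\to j$ with $l\in\mathrm{pa}(j)$.

Nodes in $V_0\cup\dots\cup V_{h-1}$ are *relays*, nodes in $V_h$ are *keys*, and all other nodes are *registers*. We require that:

1. there is at most one path from any node to any given key;
2. any two distinct keys have a common ancestor;
3. $j\in N_j$ for every key and every register.

A *target* is a register $i$ with $|N_i|=\Delta$ such that $N_i$ contains a key and no relay.

**Lemma 7.4.** Assume (7.1) and $\epsilon\le\epsilon_0$. If $G$ has a lock of depth $h$ with $K$ targets, and $\epsilon\le\lambda^{h+1}/(44q)$, then
$$T^*(G,\epsilon)\ge cK(\epsilon\ell)^{-n\Delta}.$$
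The same bound holds with $K=1$, without a lock, if $j\in N_j$ for all $j$ and some $N_i$ has $\Delta$ elements.

*Proof.* **The network.** Put $a=11\epsilon/\lambda$ and $a_s=\lambda^s/(2q)$, so that $a\le a_h/2$. Let $k$ be the largest integer with $9akq^k\le1$. For small $\epsilon_0$ we have $k\ge2$ and $q^k\ge c/(\epsilon\ell)$. Put $\mu=(1-1/k)/q\le\lambda/2$.

By (7.1), we can map each input set onto $\{0,\dots,q-1\}^n$. Write $v_j$ for the digit vector of $u_j$. Label the outgoing arcs of each relay $l\in V_s$ by distinct digits $\iota(l,j)$. With $x_l^{(1)}$ the first coordinate of $x_l$, define
$$\tau_{lj}(x)=\max\big\{0,\ a_s-|x_l^{(1)}-\iota(l,j)/q-a_s|\big\},\qquad\tau_j=\min_{l\in\mathrm{pa}(j)}\tau_{lj}.$$
The dynamics are
$$x_j^+=\frac{v_j}{q}+\begin{cases}a_0\mathbf 1,&j\in V_0,\\ \lambda\tau_j(x)\mathbf 1,&j\text{ any other relay},\\ \mu x_j+\max\{0,a-\tfrac\lambda2\tau_j(x)\}\mathbf 1,&j\text{ a key},\\ \mu x_j,&j\text{ a register}.\end{cases}$$
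These maps take values in $[0,1]^n$, because $a_s\le1/(2q)$ and $a\le1/(qk)$. All are $\lambda$-Lipschitz, and those of the registers are $\lambda/2$-Lipschitz. Start the network at $x^\circ$, and extend the trajectory to negative times by this equilibrium and its constant input.

**At most one key is active.** Say that a relay $l$ *points to* $j$ if the first digit of its previous input is $\iota(l,j)$. Nodes of $V_0$ are always *active*. Any other node of the lock is active at time $t+1$ if all its parents are active and point to it at time $t$.

By induction on $s$, a relay $l\in V_s$ has state $v_l(t-1)/q+a_s\mathbf 1$ when active and $v_l(t-1)/q$ otherwise. Indeed, since $2a_s\le1/q$, such a state gives $\tau_{lj}=a_s$ if $l$ is active and points to $j$, and $\tau_{lj}=0$ otherwise. It also follows that the last term in the update of a key is $0$ if the key becomes active, and $a\mathbf 1$ if it does not.

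If a key is active at time $t$, each of its ancestors in $V_s$ points along the path to that key at time $t-(h-s)$. Two distinct active keys would have a common ancestor. Both paths from it would follow the same pointers, and so end at the same key. Hence at most one key is active at any time.

**Inactive keys avoid a fine grid.** Let
$$D=\Big\{\sum_{s=0}^{k-1}\mu^s\nu_s/q:\ \nu_s\in\{0,\dots,q-1\}\Big\}.$$
The maps $y\mapsto\mu y+\nu/q$ send $[0,1]$ to subintervals separated by at least $1/(qk)$. Their $k$-fold compositions give the $q^k$ intervals $\xi+[0,\mu^k]$, $\xi\in D$. These are separated by at least
$$\frac{\mu^{k-1}}{qk}\ge\frac1{3kq^k}\ge3a.$$
Unrolling $k$ steps shows that each coordinate of an inactive key lies in $\xi+[a,\mu^k+2a]$ for some $\xi\in D$. It is therefore at distance at least $a$ from $D$.

**Counting.** For each target $i$, fix a key $j\in N_i$. By uniqueness of paths, there is a constant input under which every ancestor of $j$ points along its path to $j$, while keys and registers receive zero digits. Its equilibrium $x^*$ lies in $\Omega_f$ and has $x_j^*=0$.

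Keep the relay inputs fixed, and apply arbitrary digits to the other nodes for $k$ steps. The relay states do not change, so $x_{N_i}$ can be driven to any point of $x^*_{N_i}+D^{n\Delta}$. This gives $q^{kn\Delta}$ points of $\Omega_f\times U$ that are $3a$-separated in $d_i$ and have $x_j\in D^n$.

Consider the $d_i$-balls of radius $\rho=10\epsilon/\lambda<a$ about these points. By Lemma 7.1 with $\lambda_0=\lambda/2$, each is visited with probability at least $1/2$. One time step visits at most one of them, and only if $j$ is active. At most one key is active, and it belongs to at most $\Delta$ sets $N_i$. Summing over the targets gives
$$\Delta\,\mathbb E[T]\ge\tfrac12Kq^{kn\Delta}.$$

For the last assertion, make every node a register and apply the same count to one $i$ with $|N_i|=\Delta$. ∎

We now determine the worst case over all graphs.

**Theorem 7.5.** Assume (7.1), $M\ge\Delta$ and $\epsilon\le\epsilon_0$. Put
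$$\alpha=\frac{2\ln\Delta}{\ln(1/\lambda)},\qquad\Psi=\epsilon^{-n\Delta}\min\{M,\epsilon^{-\alpha}\}.$$
Over the graphs with $M$ nodes and in- and out-degree at most $\Delta$,
$$c\,\ell^{-n\Delta-1}\,\Psi\ \le\ \max_GT^*(G,\epsilon)\ \le\ C\ell^2\,\Psi.$$

*Proof.* **Upper bound.** A set $B(i,R)$ meets at most $4\Delta^{2R}\le C\epsilon^{-\alpha}$ sets $B(i',R)$, including itself. Greedy coloring gives $\chi\le\min\{M,C\epsilon^{-\alpha}\}$, and Theorem 6.1 applies.

**Lower bound.** We join butterfly graphs so that every two of them share a source. For $s\ge1$, let $W=[\Delta]^s$. Let $V_0$ consist of the sets $\{\xi,\eta\}$ with $\xi,\eta\in W$, singletons included. For $1\le t\le s+2$, let $V_t=\{t\}\times W\times W$. Define
$$\begin{aligned}\mathrm{pa}(1,\xi,\eta)&=\big\{\{\xi,\eta\}\big\},\\ \mathrm{pa}(t+1,\xi,\eta)&=\{(t,\xi,\eta'):\eta'\text{ agrees with }\eta\text{ outside position }t\},\qquad1\le t\le s,\\ \mathrm{pa}(s+2,\xi,\eta)&=\{(s+1,\xi,\eta)\}.\end{aligned}$$

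Paths from $V_1$ preserve $\xi$, and exactly one path leads from $(1,\xi,\eta')$ to the key $(s+2,\xi,\eta)$. Distinct children of a source have different values of $\xi$. So paths to a given key are unique. Two keys with indices $\xi$ and $\xi'$ have the common ancestor $\{\xi,\xi'\}$.

Set $N_j=\emptyset$ on $V_0$, $N_j=\mathrm{pa}(j)$ for the other relays, and $N_j=\mathrm{pa}(j)\cup\{j\}$ for the keys. Attach $\Delta-1$ new registers to each key. One of them is a target that reads the key and all these registers, itself included. The others read only themselves.

All in- and out-degrees are at most $\Delta$. The result is a lock of depth $s+2$ with $K=\Delta^{2s}$ targets, on at most $(s+\Delta+2)\Delta^{2s}$ nodes. Any further nodes read only themselves.

Choose the largest $s\ge1$ with
$$\epsilon\le\frac{\lambda^{s+3}}{44q},\qquad(s+\Delta+2)\Delta^{2s}\le M.$$
Then $s\le C\ell$, and $s+1$ violates one of the two conditions. Accordingly, either $K=\lambda^{-\alpha s}\ge c\epsilon^{-\alpha}$ or $K\ge cM/\ell$, and Lemma 7.4 gives the bound.

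If no such $s$ exists and $\epsilon_0$ is small, then $M\le C$. In that case, let every node read itself, let one node read $\Delta-1$ others, and use the last assertion of Lemma 7.4. ∎

The next theorem identifies the topologies on which this slowdown does not affect the exponent. Let $\mathcal G$ be a nonempty family of regular undirected graphs, meaning that $i\in N_i$, $|N_i|=\Delta$, and $j\in N_i$ if and only if $i\in N_j$. Let $\mathrm{vol}(s)$ be the largest size of a set $B(i,s)$ in the family. This function is submultiplicative, so the growth rate $\omega=\lim_{s\to\infty}s^{-1}\ln\mathrm{vol}(s)$ exists.

**Theorem 7.6.** Assume (7.1), and put $T^*(\epsilon)=\sup_{G\in\mathcal G}T^*(G,\epsilon)$. Then
$$n\Delta+\frac{\omega}{\ln(1/\lambda)}\le\liminf_{\epsilon\to0}\frac{\ln T^*(\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\ln T^*(\epsilon)}{\ln(1/\epsilon)}\le n\Delta+\frac{2\omega}{\ln(1/\lambda)}.$$
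In particular, $T^*(\epsilon)=\epsilon^{-n\Delta+o(1)}$ if and only if $\omega=0$.

*Proof.* Greedy coloring gives $\chi\le\mathrm{vol}(2R)$, so (5.2) yields the upper bound. If $\omega=0$, the lower bound follows from the last assertion of Lemma 7.4.

Let $\omega>0$ and let $\epsilon$ be small. Let $h_0$ be the largest integer with $\epsilon\le\lambda^{h_0+1}/(44q)$, so that $h_0=\ell/\ln(1/\lambda)+O(1)$. Choose a graph and a center attaining $\mathrm{vol}(h_0+1)$, and let $\Sigma_s$ be the set of nodes at distance $s$ from the center. For some $1\le h\le h_0$,
$$|\Sigma_{h+1}|\ge\frac{\mathrm{vol}(h_0+1)-\Delta}{h_0}=\epsilon^{-\omega/\ln(1/\lambda)+o(1)}.$$
Take $V_s=\Sigma_s$ for $s\le h$, and give each node other than the center one parent. This tree is a lock, and every node of $\Sigma_{h+1}$ is a target. Lemma 7.4 completes the proof. ∎

## 8. Case Study: Room Temperature Network

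Consider the ring of rooms studied in [Lav23],
$$x_i^+=(1-2c_1-c_2-c_3u_i)x_i+c_1(x_{i-1}+x_{i+1})+c_2T_e+c_3u_iT_c.$$
Here $T_e<T_c$ are the outside and cooler temperatures, the thermal factors $c_1,c_2,c_3$ are positive, and $u_i$ takes five nonnegative values.

Suppose the first coefficient is nonnegative for every input. The update is then a convex combination, so $[T_e,T_c]^M$ is invariant. After rescaling, Assumption 1 holds with $n=1$, $\Delta=3$, $\kappa=1$ and any known $\lambda\in[1-c_2,1)$.

On a ring we may take $\chi\le4R+1$. Theorem 6.1 therefore gives an $\epsilon$-complete abstraction from one trajectory of length
$$T\le C\epsilon^{-3}\ln^3(1/\epsilon),$$
whatever the number of rooms. Only the coolers are manipulated. The same guarantee holds for any nonlinear dynamics on the ring that satisfy Assumption 1.

A fully actuated variant shows what the greedy trials add. On an arbitrary graph with $i\in N_i$, let
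$$x_i^+=\mathrm{sat}\big(\gamma x_i+\varphi_i(x_{N_i})+u_i\big),$$
where $\mathrm{sat}$ clips to $[0,1]$ and $0<\gamma<\lambda$. Assume that $\varphi_i$ is $(\lambda-\gamma)$-Lipschitz with $|\varphi_i|\le\gamma/4$, and that every point of $[-\gamma/2,1]$ is within $\gamma/4$ of $U_i$.

Given $y\in X$, choose $u_i$ within $\gamma/4$ of $y_i-\gamma/2$. The map $x\mapsto(y-u-\varphi(x))/\gamma$ sends $X$ into itself, so Brouwer's theorem gives an $x$ with $f(x,u)=y$. Every state is thus reached by arbitrarily long words, and $\Omega_f=X$. The uniform measure gives $\mathcal N_f(\rho)\le m\rho^{-\Delta}$ for $\rho\le1$.

Without being told any of this, Algorithm 1 stops after at most $C\epsilon^{-\Delta(1+1/L)}\ell^2\ln(M/\epsilon)$ steps, even if the graph has hubs or exponential growth.

## 9. Conclusion

We showed that one trajectory suffices for a compositional abstraction that is complete on the attractor, for networks with finite inputs, a known graph of bounded in-degree and a known incremental stability bound. For networks that contract in the infinity norm with a margin, the excitation number nearly determines the shortest possible experiment. With bounded out-degree and enough input values, we determined the worst-case length up to logarithmic factors. Three questions remain open: whether the loss $1/L$ can be removed, whether the greedy trials can be computed efficiently, and what the optimal length is when the graph is unknown.
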